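# A Fixed-Parameter Method for the Minimum Maximal Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every maximal flow saturates a cut. For networks with integer capacities, we give a randomized algorithm that finds a flow of least value among those saturating a cut with at most $k$ forward edges and at most $b$ units of backward flow. Its running time is $(k+b)^{O(k+b)}$ times a fixed polynomial in the input size, and directed cycles are allowed. It solves the minimum maximal flow problem whenever some optimal flow has such a cut. The restricted problem is W[1]-hard in $k$ alone and in $b$ alone.

**Key words:** maximal flows, blocking flows, fixed-parameter tractability, flow-augmentation, representative families

## 1 Introduction

Let $G=(V,E)$ be a loopless directed graph with $n$ nodes and $m$ edges, parallel edges being allowed. A network $N$ consists of $G$, a source $s$, a sink $t\ne s$ reachable from $s$, and positive integer capacities $c$ written in binary. Its input size is $\langle N\rangle$. A *flow* is a nonnegative vector $\xi$ on $E$ that is conserved at all nodes except $s$ and $t$. Its value $\|\xi\|$ is the net outflow of $s$. It is *feasible* if $\xi\le c$. A feasible flow is *maximal* if no other feasible flow $\xi'$ satisfies $\xi'\ge\xi$. The minimum maximal flow problem is

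$$P:\qquad \gamma^*=\min\{\|\xi\| \mid \xi \text{ is a maximal flow of } N\}.$$

A *cut* is a node set $X$ with $s\in X$ and $t\notin X$. We write $\delta^+X$ and $\delta^-X$ for the sets of edges leaving and entering $X$. A feasible flow *saturates* $X$ if it equals $c$ on $\delta^+X$, and it is then called *blocking*. Its *backflow* across $X$ is

$$\xi(\delta^-X)=c(\delta^+X)-\|\xi\|. \tag{1.1}$$

The least value of a blocking flow is $\gamma^*$ (Lemma 2.1). For integers $k\ge1$ and $b\ge0$ we therefore consider

$$P(k,b):\qquad \gamma(k,b)=\min\{\|\xi\| \mid \xi \text{ saturates a cut } X \text{ with } |\delta^+X|\le k,\ \xi(\delta^-X)\le b\},$$

where $\min\emptyset=+\infty$. These values decrease to $\gamma^*$ as $k$ and $b$ grow.

Shi and Yamamoto [16] proved that $P$ is $\mathcal{NP}$-hard and gave two finite algorithms for acyclic networks. Later exact methods use optimization over the efficient set [17], combined local and global search [9], outer approximation [18] and mixed integer programming [13]. The graphs in which every blocking flow is maximum, whatever the capacities, are characterized in [5]. Enumerating edge sets solves $P(k,b)$ in time $m^k\langle N\rangle^{O(1)}$. We know of no earlier bound for general networks in which the degree of the polynomial is independent of $k$ and $b$.

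Our main result (Theorem 2.11) is a randomized algorithm with one-sided error that solves $P(k,b)$ in time

$$(k+b)^{O(k+b)}\,\langle N\rangle^{O(1)}.$$

The graph may have cycles, and the capacities and flow values may be exponentially large. The algorithm solves $P$ itself when some optimal flow meets the given bounds $k$ and $b$. Section 3 shows that neither parameter can be dropped for $P(k,b)$ unless FPT = W[1], and that it is co$\mathcal{NP}$-hard to tell whether given bounds are large enough.

The closest methods are those of Hatzel et al. [11], who combine the flow-augmentation of Kim et al. [12] with twin-width, and of Banik et al. [3], who combine it with representative families to find cuts that are independent in a matroid. We use ideas from both. However, the edge sets that one flow can saturate do not form a matroid. The new ingredient is a rank bound (Lemmas 2.4 and 2.8), which shows that two parts of a cut interact only through a $b\times b$ matrix.

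## 2 Low Rank Method for the Problem

We use the integrality and decomposition theorems for flows [1] without further comment. Fix an integral maximum flow $\varphi$, and let $F=\|\varphi\|$.

**Lemma 2.1** *(i) Every maximal flow is blocking. From a blocking flow one can compute in polynomial time a maximal flow of no larger value. If $G$ is acyclic, every blocking flow is maximal.*

*(ii) If $\gamma(k,b)$ is finite, it is attained by an integral flow and lies between $F-b$ and $F$.*

Proof: (i) If no cut is saturated, the unsaturated edges contain an $s$-$t$ path, so the flow is not maximal. Given a blocking flow, push flow along cycles and $t$-$s$ paths of unsaturated edges, saturating a new edge each time. The value does not increase. At the end the unsaturated edges contain no cycle, no $s$-$t$ path and no $t$-$s$ path, so the flow is maximal. If $G$ is acyclic there is nothing to push, because $t$ is reachable from $s$.

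(ii) The values of the flows saturating a fixed cut $X$, if there are any, form an interval with integer ends. Each integer in it is attained by an integral flow. By (1.1), the bound on the backflow says that $\|\xi\|\ge c(\delta^+X)-b$. The right side is an integer and is at least $F-b$. □

The parameter $b$ has a direct meaning in the lower bound method of [16]. The flow $\xi$ is a maximum flow once its values on $\delta^-X$ are imposed as lower bounds, and $b$ limits the sum of these bounds.

Fix $g\in\{0,\dots,b\}$ and put $z=F-g$. Let $D$ be $G$ together with a new reverse edge $\bar e$ for every $e$ with $\varphi(e)>0$. Put $\rho(e)=c(e)-\varphi(e)$ and $\rho(\bar e)=\varphi(e)$. Writing $\delta_D^+X$ for the set of edges of $D$ leaving a cut $X$, we have

$$\rho(\delta_D^+X)=c(\delta^+X)-F. \tag{2.1}$$

Call $X$ a *solution* for $g$ if $|\delta^+X|\le k$, $\rho(\delta_D^+X)\le b-g$, and some flow of value $z$ saturates $X$. By (1.1), (2.1) and Lemma 2.1, solving $P(k,b)$ amounts to finding the largest $g$ that has a solution. Since $\rho(\bar e)\ge1$, every solution satisfies

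$$|\delta_D^+X|\le h:=k+b.$$

A cut $X$ is *minimal* if every proper subset of $\delta_D^+X$ is avoided by some $s$-$t$ path of $D$. If a solution exists, so does a minimal one. Indeed, suppose that a proper subset $Z'$ of $\delta_D^+X$ meets all these paths. Then the set $X'$ reachable from $s$ in $D-Z'$ has $\delta_D^+X'\subseteq Z'$, and is again a solution.

Define

$$l(e)=\max\{0,\varphi(e)-b\},\qquad u(e)=\min\{c(e),\varphi(e)+b\}.$$

Call $Z\subseteq E$ *saturable* if some flow $\xi$ of value $z$ with $l\le\xi\le u$ equals $u$ on $Z$. Subsets of a saturable set are saturable.

**Lemma 2.2** *Let $Z\subseteq E$ and $\rho(Z)\le b-g$. Then $Z$ is saturable if and only if some feasible flow of value $z$ equals $c$ on $Z$.*

Proof: We have $u=c$ on $Z$, which gives one direction. For the other, take such a feasible flow $\xi$ to be integral. Add an auxiliary edge from $t$ to $s$ carrying the flow value. Decompose $\xi-\varphi$ into unit cycles, each of which changes every edge it uses in the direction of $\xi-\varphi$. At most $\rho(Z)+g\le b$ of them use $Z$ or the auxiliary edge. Adding just these cycles to $\varphi$ gives a flow between $l$ and $u$ that has value $z$ and equals $c$ on $Z$. □

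If $\emptyset$ is not saturable, there is no solution for $g$. Otherwise fix an integral flow $\xi^0$ of value $z$ between $l$ and $u$. We express saturability by determinants, using Edmonds' matrix for bipartite matching [7].

Give each $e\in E$ a set of $u(e)-l(e)$ *tokens*. Reverse edges have none, so there are $M\le2bm$ tokens. Placing every token at one end of its edge defines a vector

$$\xi(e)=l(e)+(\text{number of tokens of } e \text{ at its tail}).$$

The number of tokens at a node is the net outflow of $\xi$ there plus a constant. Hence $\xi$ is a flow of value $z$ exactly when each node $v$ receives the same number $a(v)$ of tokens as it does for $\xi^0$. Give $v$ a set of $a(v)$ *slots*.

Let $K_1$ and $K_2$ be $M\times M$ matrices with rows indexed by slots and columns by tokens. An entry of $K_1$ is random if the slot is at the tail of the token's edge, and is zero otherwise. Define $K_2$ in the same way with heads. The random entries are independent and uniform in $\{1,\dots,4^m(M+1)\}$. Put $K=K_1+K_2$ and, if $K$ is nonsingular,

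$$T=K^{-1}K_1=I-K^{-1}K_2.$$

For edge sets $Z,Z'$ of $D$, let $T[Z,Z']$ be the submatrix whose rows are the tokens of $Z$ and whose columns are the tokens of $Z'$. Put $T[Z]=T[Z,Z]$. An empty determinant is 1.

**Lemma 2.3** *If $K$ is nonsingular and $\det T[Z]\neq0$, then $Z\cap E$ is saturable. With probability at least $1-2^{-m}$, $K$ is nonsingular and the converse holds for all $Z$.*

Proof: We may assume $Z\subseteq E$. Obtain $K_Z$ from $K$ by replacing the columns of the tokens of $Z$ by those of $K_1$. As a polynomial in the random entries, $\det K_Z$ is nonzero exactly when tokens can be matched perfectly to slots at their ends, with the tokens of $Z$ at their tails. This says that $Z$ is saturable.

Such a polynomial has degree $M$, so it vanishes with probability at most $4^{-m}$ [15]. There are $2^m$ sets $Z$, and $K_\emptyset=K$. Finally, $K^{-1}K_Z$ has the columns of $T$ at the tokens of $Z$ and unit columns elsewhere. Thus $\det K_Z=\det K\cdot\det T[Z]$. □

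When the event in Lemma 2.3 occurs, we call $T$ *faithful*. The next lemma needs only that $K$ is nonsingular.

**Lemma 2.4** *Let $X$ be a cut and let $Z_1,Z_2$ be disjoint edge sets of $D$. If all tails of $Z_1$ are in $X$ and all heads of $Z_2$ are outside $X$, then*

$$\operatorname{rank}T[Z_1,Z_2]\le c(\delta^+X)-z.$$

Proof: Let $W$ be the space of vectors supported on the slots outside $X$. Let $O$ be the set of tokens whose edges have both ends outside $X$. Counting the tokens that $\xi^0$ places outside $X$ gives

$$\dim W=|O|+(u-\xi^0)(\delta^+X)+(\xi^0-l)(\delta^-X)\le |O|+c(\delta^+X)-z.$$

Map $w\in W$ to the restriction of $K^{-1}w$ to the tokens of $Z_1$. The columns of $K$ indexed by $O$ are independent and lie in $W$. They are mapped to zero, since no token of $Z_1$ is in $O$. So the image has dimension at most $c(\delta^+X)-z$.

The columns of $K_2$ at the tokens of $Z_2$ lie in $W$. As $Z_1$ and $Z_2$ are disjoint, their images are the columns of $-T[Z_1,Z_2]$. □

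### 2.1 Arranging the Cut on Chains

A *chain* is a sequence of distinct edges of $D$. It need not form a path. It *fits* a cut $X$ if one of its edges, the *pivot*, leaves $X$, all earlier edges have both ends in $X$, and all later edges have both ends outside $X$.

We want to put the edges of an unknown minimal cut on separate chains that fit it. This is a form of directed flow-augmentation, due to Kim et al. [12], whose bound is $2^{O(h^4\log h)}$. We prove the form needed for our running time directly.

Fix a minimal cut $X$, put $Z=\delta_D^+X$, and suppose $|Z|\le h$. We describe a procedure that makes a sequence of choices. The cut $X$ serves only to say which choices are right.

A *walk* is a sequence of nodes in which each step is either an edge of $D$ or a *jump*, which may join any two nodes. A *row* is a sequence of walks, each with fewer than $n$ steps, that uses no edge twice. A row is *sorted* if no jump leaves $X$ and there is an *active* walk such that all earlier walks lie inside $X$ and all later walks lie outside $X$. A sorted row is

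- *leaving* if its active walk starts in $X$ and ends outside $X$;
- *inner* if its active walk starts and ends in $X$;
- *outer* if its active walk starts and ends outside $X$.

If every walk of a sorted row is split at one of its nodes, the first parts form a sorted row, and so do the second parts. Put $\lambda=\lceil\log_2n\rceil$.

**Lemma 2.5** *A leaving row can be turned into a chain that fits $X$ in $\lambda$ stages. Each stage has three options, two of which set a row aside in a store. With the right options, every stored row is inner or outer and contains an edge of $Z$. The chain and the stored rows use disjoint sets of edges of the given row.*

Proof: In each stage, split every walk into halves as evenly as possible. Exactly one half of the active walk starts in $X$ and ends outside. The other half, which we call idle, has both ends on one side.

Suppose that the idle half has no edge of $Z$. Then none of its steps leaves $X$. So it lies inside $X$ if it is the first half, and outside $X$ if it is the second. In this case replace every walk by its two halves, in order.

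Otherwise store the row of first halves or the row of second halves, whichever contains the idle half, and continue with the other row.

In both cases the current row is still leaving. Walks without steps are deleted. After $\lambda$ stages every walk is a single step. The active step leaves $X$, so it is an edge. Deleting the jumps gives the chain. □

**Lemma 2.6** *In time $h^{O(h)}\langle N\rangle^{O(1)}$ one can list systems of at most $h$ edge-disjoint chains with the following property. For every minimal cut $X$ with $|\delta_D^+X|\le h$, some system consists of $|\delta_D^+X|$ chains that all fit $X$.*

Proof: We maintain chains that fit $X$, and a store of inner and outer rows that each contain an edge of $Z$. All these objects are edge-disjoint. Initially there are none. While there are fewer than $|Z|$ chains, the following round adds one.

Let $H$ be $D$ without the edges of the chains and stored rows. Form these sequences of node sets:

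- the sequence $(\{s\},\{t\})$;
- for each chain, the tail and then the head of each successive edge, as singletons;
- for each stored row, the node sets of its walks.

Call an entry *early* if its node, or the first node of its walk, is in $X$. Otherwise call it *late*. An entry preceding an early entry is contained in $X$, and an entry following a late entry is disjoint from $X$.

By minimality, $D$ has an $s$-$t$ path avoiding the pivots. Each of its edges outside $H$ has both ends in early entries or both ends in late entries of the object containing it. Split the path at these edges. Since $\{s\}$ is early and $\{t\}$ is late, some piece is a path of $H$, possibly a single node, from an early entry to a late entry. *Choose* the two sequences $(U_p)$ and $(U'_q)$ that contain these entries. They may coincide.

Call $(p,q)$ linked if $H$ has a path from $U_p$ to $U'_q$. Call a linked pair extreme if no other linked pair $(p',q')$ has $p'\le p$ and $q'\ge q$. The extreme pairs can be numbered so that $p_1<\dots<p_r$ and $q_1<\dots<q_r$. For each $a$ compute a simple path $Q_a$ of $H$ from some $v_a\in U_{p_a}$ to some $w_a\in U'_{q_a}$.

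These paths are node-disjoint, since a common node of $Q_a$ and $Q_{a'}$ with $a<a'$ would make $(p_a,q_{a'})$ linked. Moreover, some index $a^*$ has $U_{p_{a^*}}$ early and $U'_{q_{a^*}}$ late. *Choose* a case that holds among the following three.

1. $v_{a^*}\in X$ and $w_{a^*}\notin X$. Then $v_a\in X$ for $a\le a^*$, and $w_a\notin X$ for $a\ge a^*$. Join $Q_1,\dots,Q_r$ by jumps from $w_a$ to $v_{a+1}$. No jump leaves $X$, so this single walk is a leaving row.

2. $v_{a^*}\notin X$. Then $U_{p_{a^*}}$ comes from the active walk of an inner row. Remove this row from the store. Split walk $p_a$ at $v_a$ for every $a$, and split the other walks at their first nodes. The first parts form a leaving row. Discard the second parts.

3. $w_{a^*}\in X$. Then $U'_{q_{a^*}}$ comes from the active walk of an outer row. Remove this row and split it in the same way at the nodes $w_a$. The second parts form a leaving row. Discard the first parts.

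The round ends by applying Lemma 2.5 to the leaving row.

Each round adds one chain and removes at most one stored row. So the final number of chains and stored rows is at least the total number of storing stages. These objects contain distinct edges of $Z$. Hence there are at most $h$ storing stages in the entire run.

A run is therefore specified by its number of rounds, by one of at most $3(h+1)^2$ choices per round, and by at most $h$ storing stages among at most $h\lambda$ stages, each with two options. This gives $h^{O(h)}\lambda^h$ runs, and $\lambda^h\le h^h2^\lambda\le2nh^h$. Execute all of them, abandoning a run if an instruction cannot be carried out. Each takes polynomial time, and its chains are edge-disjoint whatever the choices. □

### 2.2 Dynamic Programming over Intervals

Fix a listed system of $d\le h$ chains $(e^i_1,\dots,e^i_{r_i})$, $i=1,\dots,d$. Now let $H$ be $D$ without their edges. Let $\mathrm{Front}_i(p)$ consist of $s$, the tail of $e^i_p$, and both ends of all earlier edges of chain $i$. Let $\mathrm{Back}_i(p)$ consist of $t$, the head of $e^i_p$, and both ends of all later edges.

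Let $\theta_{ij}(p)$ be the least $q$ such that $H$ has no path from $\mathrm{Front}_i(p)$ to $\mathrm{Back}_j(q)$, where a single node counts as a path. Put $\theta_{ij}(p)=r_j+1$ if there is no such $q$. Each $\theta_{ij}$ is nondecreasing.

The *label* of an edge of $D$ records its $\rho$-value and whether it belongs to $E$. A *labelling* prescribes a label for each chain, so that at most $k$ labels indicate $E$ and the $\rho$-values sum to at most $b-g$. There are at most $(2b+2)^h$ labellings. Fix one.

Let $\Omega_i$ be the set of positions $p$ such that $e^i_p$ has the prescribed label and $\theta_{ii}(p)\le p$. We skip the labelling if some $\Omega_i$ is empty. A vector $x\in\prod_i\Omega_i$ is *consistent* if

$$\theta_{ij}(x_i)\le x_j\qquad\text{for all } i\ne j. \tag{2.2}$$

This description of cuts by monotone constraints follows [11]. For a vector or partial vector $x$, let $Z(x)$ be the set of its edges $e^i_{x_i}$. We call $x$ *good* if it is consistent and $\det T[Z(x)]\ne0$.

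**Lemma 2.7** *(i) The consistent vectors are closed under coordinatewise maximum and minimum.*

*(ii) For consistent $x$ there is a cut $X(x)$ with $\delta_D^+X(x)=Z(x)$ that all the chains fit. It satisfies $c(\delta^+X(x))-z\le b$. If $x$ is good, then $X(x)$ is a solution.*

*(iii) If a solution exists and $T$ is faithful, then some listed system and some labelling have a good vector.*

Proof: (i) This follows from the monotonicity of the $\theta_{ij}$.

(ii) Let $X(x)$ be the set reachable in $H$ from $\bigcup_i\mathrm{Front}_i(x_i)$. It avoids every $\mathrm{Back}_j(x_j)$, and no edge of $H$ leaves it. This proves the first claim. The others follow from the labelling, (2.1), and Lemmas 2.2 and 2.3.

(iii) Apply Lemma 2.6 to a minimal solution $X$, and take the labels of the pivots. The pivots make up all of $\delta_D^+X$, so no edge of $H$ leaves $X$. Their positions therefore form a consistent vector. It is good by Lemma 2.2 and faithfulness. □

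The next lemma limits the number of partial vectors that we must keep. Its last step, keeping a basis of vectors of minors, is the usual way to compute representative families [14].

**Lemma 2.8** *Let $\mathcal R$ be a family of partial vectors on a common set of coordinates. Let $\mathcal B$ be the set of partial vectors $y$ on the other coordinates such that $(x,y)$ is consistent for every $x\in\mathcal R$. In time polynomial in $|\mathcal R|$, $4^b$ and $\langle N\rangle$, one can compute $\mathcal R'\subseteq\mathcal R$ with $|\mathcal R'|\le4^b$ and the following property. If $T$ is faithful, $y\in\mathcal B$, and $(x,y)$ is good for some $x\in\mathcal R$, then $(x',y)$ is good for some $x'\in\mathcal R'$.*

Proof: If $\mathcal R$ is empty, or one of its members violates (2.2), return $\emptyset$. Otherwise $\mathcal B$ is defined by restrictions on single coordinates together with (2.2). Start each $y_j$ at its least admissible value. While some $\theta_{ij}(y_i)>y_j$, raise $y_j$ to its next admissible value. Every member of $\mathcal B$ remains at least $y$. So we either find the least member $y^-$ of $\mathcal B$, or find that $\mathcal B$ is empty and return $\emptyset$. The greatest member $y^+$ is found symmetrically, by lowering $y_i$.

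Let $x^-$ and $x^+$ be the coordinatewise minimum and maximum of $\mathcal R$. By Lemma 2.7(i), both $(x^+,y^-)$ and $(x^-,y^+)$ are consistent. Consider the disjoint sets

$$Z_1=\bigcup_{x\in\mathcal R}Z(x),\qquad Z_2=\{e^j_q\mid y_j^-\le q\le y_j^+\},$$

where $j$ ranges over the coordinates of $y$. The cut $X(x^+,y^-)$ contains all tails of $Z_1$ and no head of $Z_2$. The cut $X(x^-,y^+)$ contains all tails of $Z_2$ and no head of $Z_1$. By Lemmas 2.4 and 2.7(ii), we can compute factorizations

$$T[Z_1,Z_2]=AB,\qquad T[Z_2,Z_1]=A'B'$$

with inner dimension $b$. A subscript $x$ or $y$ will denote restriction to the tokens of $Z(x)$ or $Z(y)$.

Discard every $x$ with $\det T[Z(x)]=0$. If $T$ is faithful, such an $x$ is part of no good vector, because subsets of saturable sets are saturable. For each remaining $x$ form the $b\times b$ matrix

$$S_x=B'_x\,T[Z(x)]^{-1}A_x.$$

For $y\in\mathcal B$, the Schur complement formula gives

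$$\det T[Z(x,y)]=\det T[Z(x)]\cdot\det\bigl(T[Z(y)]-A'_yS_xB_y\bigr). \tag{2.3}$$

Let $\mu(x)$ be the vector of all minors of $S_x$, including the empty minor. It has $\binom{2b}{b}\le4^b$ entries. Expand the last determinant in (2.3) into products of minors of its two summands, and apply the Cauchy–Binet formula. This shows that it is a linear function of $\mu(x)$, with coefficients that do not depend on $x$.

Choose $\mathcal R'$ so that its vectors $\mu(x)$ form a basis of the span of all these vectors. A linear function that is nonzero on one of them is nonzero on a member of the basis. All computations are rational linear algebra on submatrices of $T$ and take the stated time. □

We next merge positions into longer and longer intervals. The method is that of contraction sequences: see [10] and [2] for merging arguments of this kind, and [4] for dynamic programming over connected sets.

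Put $\alpha_{ij}(p)=\theta_{ij}(p)-1+p/(r_i+1)$. This function is strictly increasing and never an integer. Constraint $(i,j)$ of (2.2) reads $\alpha_{ij}(x_i)<x_j$.

Let $I\subseteq\Omega_i$ and $J\subseteq\Omega_j$ be intervals of these ordered sets, with $i\ne j$. They *overlap in constraint $(i,j)$* if the real segments spanned by $\alpha_{ij}(I)$ and by $J$ intersect. They are *adjacent* if they overlap in $(i,j)$ or in $(j,i)$. If they are not adjacent, then either all pairs in $I\times J$ satisfy both constraints or none does.

**Lemma 2.9** *Start with each $\Omega_i$ partitioned into singletons. In polynomial time one can merge consecutive intervals, two at a time, until each $\Omega_i$ is one interval, so that no interval is ever adjacent to more than $16d$ others.*

Proof: For each of the $2(d-1)$ constraints involving the chain of an interval, count the intervals that it overlaps in that constraint, replacing a count of 0 by 1. Call the sum its weight. The weight bounds the number of adjacent intervals. Singletons do not overlap, so all weights start at $2(d-1)$.

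Merging $I'$ and $I''$ does not increase the weight of another interval $J$. Indeed, suppose that in some constraint $J$ overlaps the union but neither part. Then its segment lies in the gap between theirs, and its count changes only from 0 to 1.

Let chain $i$ have $\nu_i$ intervals, let $\nu=\sum_i\nu_i$, and suppose $\nu\ge2d$. Pair off consecutive intervals in each chain. This gives at least $(\nu-d)/2\ge\nu/4$ candidate unions. Two families of pairwise disjoint segments have at most as many intersecting pairs as they have members in total. So a constraint between chains $i$ and $j$ contributes at most $\nu_i/2+(\nu_i/2+\nu_j)$ to the weights of the candidates in chain $i$.

The candidates thus have total weight at most $4(d-1)\nu$. One has weight at most $16d$, and we merge it. Once $\nu<2d$, any order of merging will do. □

**Lemma 2.10** *For a given system and labelling, one can search for a good vector in time $h^{O(h)}\langle N\rangle^{O(1)}$. The search returns only good vectors. It succeeds if one exists and $T$ is faithful.*

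Proof: A *box* $C$ is a nonempty set of intervals from distinct chains. Let $\mathcal F(C)$ be the set of partial vectors in their product that satisfy (2.2) among these chains. Let $\mathcal B(C)$ be the set of $y$ such that $(x,y)$ is consistent for all $x\in\mathcal F(C)$. A family $\mathcal R\subseteq\mathcal F(C)$ *represents* $C$ if every $y\in\mathcal B(C)$ that forms a good vector with a member of $\mathcal F(C)$ also does so with a member of $\mathcal R$. Suppose that $T$ is faithful. We use three rules.

*Reduction.* Lemma 2.8 turns a representing family into one with at most $4^b$ members, since its set $\mathcal B$ contains $\mathcal B(C)$.

*Union.* Suppose that $C'$ and $C''$ arise from $C$ by replacing an interval $I'\cup I''$ by $I'$ and by $I''$. Then $\mathcal F(C)=\mathcal F(C')\cup\mathcal F(C'')$ and $\mathcal B(C)\subseteq\mathcal B(C')\cap\mathcal B(C'')$. So the union of representing families for $C'$ and $C''$ represents $C$.

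*Product.* Suppose that $C$ is the disjoint union of $C_1$ and $C_2$, with no adjacency between them, and that $\mathcal R_1,\mathcal R_2$ represent them. If some interval of $C_1$ and some interval of $C_2$ always violate (2.2), then $\mathcal F(C)=\emptyset$. Otherwise $\mathcal F(C)=\mathcal F(C_1)\times\mathcal F(C_2)$, and $\mathcal R_1\times\mathcal R_2$ represents $C$. To see this, let $(x_1,x_2,y)$ be good with $y\in\mathcal B(C)$. Then $(x_2,y)\in\mathcal B(C_1)$, so $x_1$ can be replaced by some $x_1'\in\mathcal R_1$. Next $(x_1',y)\in\mathcal B(C_2)$, so $x_2$ can be replaced by a member of $\mathcal R_2$.

Follow the merges of Lemma 2.9, and keep a reduced representing family for every box of current intervals that is connected under adjacency. Initially these boxes are single positions. A reduced family for any other box of current intervals is obtained from its components by fewer than $d$ products, each followed by a reduction.

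After a merge, the only new connected boxes are those containing the new interval. There are at most $d(16d)^{2d}$ of them, since each is traced by a tour of a spanning tree starting at that interval. Each is handled by one union of two boxes of the previous partition, followed by a reduction.

At the end take $C=\{\Omega_1,\dots,\Omega_d\}$. Its family contains a good vector if there is one, and we test every member. No family ever has more than $2\cdot16^b$ members, whether or not $T$ is faithful. This gives the time bound. □

### 2.3 The Algorithm

The algorithm tries the possible flow values in increasing order. For each value it draws one matrix $T$ and searches all systems and labellings.

**Algorithm**

**Step 0:** Compute $\varphi$, $F$, $D$ and the list of Lemma 2.6; $g:=b$.

**Step 1:** If no flow between $l$ and $u$ has value $F-g$, go to Step 3. Draw $K_1$ and $K_2$. If $K$ is singular, go to Step 3. Compute $T$.

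**Step 2:** Apply Lemma 2.10 to every listed system and every labelling. If a good vector $x$ is found, compute a flow of value $F-g$ that saturates $X(x)$, output it, and stop.

**Step 3:** If $g=0$, report that no flow was found and stop. Otherwise $g:=g-1$; go to Step 1.

**Theorem 2.11** *Given a network with positive integer capacities and integers $k\ge1$, $b\ge0$, the Algorithm stops in time $(k+b)^{O(k+b)}\langle N\rangle^{O(1)}$. Any flow that it outputs is feasible for $P(k,b)$. If $\gamma(k,b)$ is finite, it outputs an optimal flow of $P(k,b)$ with probability at least $1-2^{-m}$.*

Proof: There are $b+1$ values of $g$ and at most $(2b+2)^h$ labellings per system. So Lemmas 2.6 and 2.10 give the time bound. By Lemma 2.7(ii), the Algorithm outputs a flow only at a value of $g$ that has a solution, and that flow is feasible for $P(k,b)$. At the largest such $g$, the matrix $T$ is faithful with probability at least $1-2^{-m}$. In that event Step 2 succeeds, by Lemmas 2.7(iii) and 2.10. □

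**Corollary 2.12** *In each of the following cases, an optimal flow of Problem $P$ is found within the stated time with probability at least $1-2^{-m}$.*

*(i) We are given $k$ and $b$ such that some optimal flow saturates a cut with at most $k$ forward edges and backflow at most $b$. The time is $(k+b)^{O(k+b)}\langle N\rangle^{O(1)}$.*

*(ii) We have $\gamma^*\ge0$ and are given $\kappa$ such that some optimal flow saturates a cut of capacity at most $\kappa$. The time is $\kappa^{O(\kappa)}\langle N\rangle^{O(1)}$.*

*(iii) The graph is acyclic, and we are given $r$ such that every $s$-$t$ path has at most $r$ edges in any inclusion-minimal edge set separating $s$ from $t$. The time is $(r\gamma^*)^{O(r\gamma^*)}\langle N\rangle^{O(1)}$, and $\gamma^*$ need not be known.*

Proof: (i) Here $\gamma(k,b)=\gamma^*$. Extend the output to a maximal flow by Lemma 2.1.

(ii) By (1.1), part (i) applies with $k=b=\kappa$.

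(iii) The saturated edges of an optimal flow contain an inclusion-minimal separating set, which has the form $\delta^+X$. The flow decomposes into $s$-$t$ paths, so $1\le c(\delta^+X)\le r\gamma^*$. Run the Algorithm with $k=b=rj$ for $j=1,2,\dots$, and stop when it outputs a flow of value at most $j$. This cannot happen for $j<\gamma^*$. It happens for $j=\gamma^*$ with the stated probability. □

The time in (i) is polynomial as long as $k+b=O(\log\langle N\rangle/\log\log\langle N\rangle)$. The matching networks of [16] have paths of three edges, so they satisfy (iii) with $r=2$. Thus (iii) extends the known fixed-parameter tractability of bipartite minimum maximal matching [8] to acyclic networks of any depth with bounded $r$.

## 3 Necessity of the Two Parameters

We say that $P(k,b)$ is hard if it is hard to compare $\gamma(k,b)$ with a given number.

**Theorem 3.1** *On acyclic networks, $P(k,b)$ is W[1]-hard with parameter $k$.*

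Proof: Given positive integers $a_1,\dots,a_\nu,\tau$ and a parameter $q$, it is W[1]-hard to decide whether $\tau$ is a sum of $q$ of the $a_j$, with repetitions allowed. Indeed, deciding whether $q$ closed neighbourhoods partition a graph is W[1]-hard (Perfect Code [6]), and incidence vectors can be read as numbers in base $q+1$.

Choose an integer $R$ larger than $\tau$ and all $a_j$. Put

$$a_j^1=a_j,\quad a_j^2=R-a_j,\quad \tau^1=\tau,\quad \tau^2=qR-\tau,\quad k=2q+4,\quad \Lambda=q(k+1)+1.$$

For $\sigma=1,2$ take nodes $f_\sigma,f'_\sigma$ and edges $(s,f_\sigma)$, $(f'_\sigma,t)$ of capacity $\Lambda\tau^\sigma$. For $i=1,\dots,q$ take nodes $s=v_{i0},v_{i1},\dots,v_{i\nu}=t$. For each $i$, each $j\ge1$ and each $\sigma$, take two new nodes $x,y$ and add

- an edge $e^\sigma_{ij}=(x,y)$ of capacity $\Lambda a_j^\sigma$;
- $k+1$ parallel unit edges from $v_{i,j-1}$ to $x$, and $k+1$ from $y$ to $v_{ij}$;
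- edges $(f_\sigma,x)$ and $(y,f'_\sigma)$ of capacity $\Lambda R$.

Let $b$ be the sum of all capacities. We show that $\gamma(k,b)\le b$ exactly when the required sum exists.

Suppose $\sum_i a_{j_i}=\tau$. The $2q$ edges $e^\sigma_{ij_i}$ and the four edges $(s,f_\sigma)$, $(f'_\sigma,t)$ separate $s$ from $t$. They are all saturated by sending $\Lambda a^\sigma_{j_i}$ through $s,f_\sigma,e^\sigma_{ij_i},f'_\sigma,t$ for every $i$ and $\sigma$.

Conversely, let a flow saturate a cut $X$ with $|\delta^+X|\le k$. For each $i$ choose $j_i$ with $v_{i,j_i-1}\in X$ and $v_{ij_i}\notin X$. No bundle of $k+1$ parallel edges leaves $X$, so both edges $e^\sigma_{ij_i}$ do. Conservation at their tails gives

$$\Lambda\sum_i a^\sigma_{j_i}\le\Lambda\tau^\sigma+q(k+1)\qquad(\sigma=1,2).$$

Hence $\sum_i a^\sigma_{j_i}\le\tau^\sigma$ for both $\sigma$, which means $\sum_i a_{j_i}=\tau$. □

**Theorem 3.2** *On acyclic networks with unit capacities, $P(k,b)$ is W[1]-hard with parameter $b$.*

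Proof: We reduce from the $q$-clique problem [6]. Take copies $U_1,\dots,U_q,W_1,\dots,W_q$ of the vertex set of the given graph. A node of $U_i$ and a node of $W_j$ *conflict* if $i=j$ and they copy different vertices, or if $i\ne j$ and they copy equal or nonadjacent vertices. Add nodes $p_1,\dots,p_q,p'_1,\dots,p'_q$.

For each of these nodes $v$, including the copies, add a path $s,v,t$. For each conflicting pair $v\in U_i$, $w\in W_j$, add a path $s,w,v,t$. Every path has its own edges, which we call ordinary. Add special edges from $p_i$ to all of $U_i$ and from all of $W_j$ to $p'_j$. The ordinary edges carry a maximum flow $\varphi$. We claim that $\gamma(m,2q)\le F-2q$ exactly when there is a $q$-clique.

Suppose that a flow and a cut $X$ attain this bound. By (1.1), $c(\delta^+X)=F$ and the backflow is $2q$. By (2.1), no ordinary edge enters $X$. The special edges at any one $p_i$ or $p'_j$ carry at most one unit in total. So each of these $2q$ nodes is incident with a special edge entering $X$. This gives nodes $v_i\in U_i\cap X$ and $w_j\in W_j\setminus X$. No pair $v_i,w_j$ conflicts, since otherwise $(w_j,v_i)$ would enter $X$. They therefore describe a clique.

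Conversely, let $v_i,w_i$ be the copies of the $i$th vertex of a clique. Let $X$ consist of $s$, all $v_i$, all $p'_j$, and all sets $W_j\setminus\{w_j\}$. No special edge leaves $X$ and no ordinary edge enters it. In $\varphi$, replace the paths $s,p_i,t$ and $s,v_i,t$ by $s,p_i,v_i,t$. Likewise replace $s,w_j,t$ and $s,p'_j,t$ by $s,w_j,p'_j,t$. The new flow saturates $X$, has value $F-2q$, and has backflow $2q$. □

Corollary 2.12(i) takes the bounds $k$ and $b$ as given. The last result shows that testing them is hard even at their smallest values.

**Theorem 3.3** *On acyclic networks, deciding whether $\gamma(1,0)=\gamma^*$ is co$\mathcal{NP}$-hard.*

Proof: Take a formula in conjunctive normal form with nonempty clauses. Number its literal occurrences $1,\dots,\nu$, with the positive ones first. Take node-disjoint unit edges $(v_i,v'_i)$ for $0\le i\le\nu$, called gates, and $A_i,R_i$ for $1\le i\le\nu$. Add the following edges, all of capacity 2:

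- $(s,s')$, and $(s',v_i)$ and $(v'_i,t)$ for every $i$;
- edges from $v'_{i-1}$ to the tails of $A_i$ and $R_i$, and from their heads to $v_i$;
- for each clause, edges joining $s'$, the $A_i$ of its occurrences in increasing order, and $t$ into a path;
- for each positive occurrence $i$ and negative occurrence $j$ of one variable, edges joining $s',R_i,R_j,t$ into a path.

Call the paths in the last two items test paths. The network is acyclic, $\gamma(1,0)=F=2$, and $\gamma^*\in\{1,2\}$.

An integral blocking flow of value 1 is a path that uses every gate. It therefore uses exactly one of $A_i,R_i$ for each $i$. Since it blocks the test paths, the occurrences for which it uses $A_i$ meet every clause and include no contradictory pair. So the formula is satisfiable.

Conversely, given a satisfying assignment, take the path through all gates that uses $A_i$ exactly for the true occurrences. An $s$-$t$ path of unsaturated edges can visit no $v_i$ or $v'_i$. It must therefore follow a test path, and all of these are blocked. Thus $\gamma^*=2$ exactly when the formula is unsatisfiable. □

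## 4 Conclusion

For integer capacities, the exponential part of the search for a minimum maximal flow can be confined to two features of a cut that it saturates: the number of forward edges and the backflow. The latter bounds the rank of the interaction between two parts of the cut, so a dynamic program needs to keep only $4^b$ partial cuts per state.

Two questions remain open. Randomness enters only through the matrix $T$, and we do not know whether it can be avoided. We also do not know whether the factor $(k+b)^{O(k+b)}$ can be reduced to $2^{O(k+b)}$. Our results are worst-case bounds, and we have not compared the algorithm experimentally with [13].
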